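# Local maxima of the visible area in simple polygons: a square-sum inequality and a cubic lower bound

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper bounds the number of local maxima that can trap a mobile observer seeking a large visible area in a simple polygon with $n$ vertices. The prominence of a local maximum is the visible area that must be given up in order to reach a better position. First, we show that the squared prominences sum to at most twice the squared area of the polygon, regardless of $n$. Second, we bound the number of local maxima whose prominence is at least a fraction $\epsilon$ of that area. Finally, we construct polygons that nearly attain these bounds. For $n$ above and $\epsilon$ below absolute constants, the worst-case number has order $\min\{\epsilon^{-2},n/\epsilon,n^3\}$, up to a constant factor if $\epsilon\ge 1/n$ and up to a factor polylogarithmic in $n/\epsilon$ otherwise. In particular, gradient ascent can have $\Omega(n^3)$ stable equilibria, each seeing only an $O(1/n)$ fraction of the optimal area.**

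## I. INTRODUCTION

Suppose that a robot in a simple polygon $Q$ moves so as to enlarge the region it sees: in how many places can it get stuck? Ganguli, Cortés and Bullo [1] designed a nonsmooth gradient flow along which the visible area never decreases. They observed in simulation that small errors drive the observer to a local maximum. A natural way to improve such an algorithm is to tolerate a temporary loss of visible area, up to a fraction $\epsilon$ of the area of $Q$. We ask how many local maxima survive this tolerance. The question concerns the objective function itself, so the answer constrains every control law, with or without memory or a map.

The placement of a single guard who sees the most was studied by Ntafos and Tsoukalas [2] and by Cheong, Efrat and Har-Peled [3], who gave approximation algorithms. Banzal, Cortés and Martínez [4] recently extended the analysis of [1] to polygons with holes and gave a randomized method converging to local optima. We know of no earlier study of the number of these optima. The closest counting results concern the decomposition of $Q$ according to the set of visible vertices. It has $\Theta(n^3)$ cells in the worst case [5], [6], of which only $O(n^2)$ have a locally minimal set of visible vertices [5]. Two upper bounds for our problem follow routinely from the literature. Bézout's theorem, applied in each cell, gives $O(n^5)$. Haussler's packing lemma [7] gives $O(\epsilon^{-6})$, since visibility in simple polygons has VC-dimension six [8].

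Our methods also draw on topology and real algebraic geometry. Prominence is zero-dimensional persistence [9]. Sums of powers of persistences are bounded in [10] for Lipschitz functions, but the visible area has no uniform Lipschitz constant and can be discontinuous. Counting topological features through polynomial approximation is an idea of Yomdin [11], developed for persistence in [12]. Removing the terms of a sum one at a time by Rolle's theorem is classical; see [13].

This paper makes three contributions. Let $N(n,\epsilon)$ denote the largest number of local maxima of prominence at least $\epsilon\cdot\operatorname{area}(Q)$ over simple polygons $Q$ with at most $n$ vertices (Definition 2.1). First, we prove a square-sum inequality for prominences which implies $N(n,\epsilon)\le 2/\epsilon^2$. The idea is to move many local maxima, at little loss, onto a single chord. Second, we prove two further upper bounds that are stronger for small $\epsilon$. Third, we give one family of polygons that nearly attains all three. For $n\ge29$ and $\epsilon\le 1/3312$, the results are as follows.

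| Range | Lower bound on $N(n,\epsilon)$ | Upper bound on $N(n,\epsilon)$ |
|---|---|---|
| $\epsilon\ge n^{-1}$ | $\Omega(\epsilon^{-2})$ | $2\epsilon^{-2}$ |
| $n^{-2}\le\epsilon\le n^{-1}$ | $\Omega(n/\epsilon)$ | $O(n\log n/\epsilon)$ |
| $\epsilon\le n^{-2}$ | $\Omega(n^3)$ | $O(n^3\log^4(n/\epsilon))$ |

Section II defines prominence and describes the visible area on a triangle. Section III contains two counting results for rational functions. Section IV proves the upper bounds, and Section V presents the construction. Section VI records the gaps that remain. Constants implied by $O$ and $\Omega$ are absolute.

## II. THE VISIBLE AREA AND ITS TRAPS

Let $Q$ be a closed simple polygon with $n$ vertices and interior $\mathring Q$. No general position is assumed. We write $|\cdot|$ for area and $\#$ for cardinality. For $p\in Q$, set
$$S(p)=\{q\in Q \mid [p,q]\subset Q\},\qquad f(p)=|S(p)|.$$
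A point of $\mathring Q$ is *generic* if it lies on no line through two vertices. We use three standard facts.

**(F1)** If $[x,y]\subset Q$ and $q$ sees $x$ and $y$, then $q$ sees all of $[x,y]$. Indeed, $Q$ has no holes and therefore contains the triangle $qxy$.

**(F2)** If $p_j\to p$, then $|S(p_j)\setminus S(p)|\to0$, since a point hidden from $p$ is hidden from all nearby points. Hence $f$ is upper semicontinuous. It is continuous except at reflex vertices [1, Theorem 2.3].

**(F3)** Let $q$ be generic. A vertex $v\in S(q)$ is an *anchor* of $q$ if $[q,v]$ can be prolonged in $Q$ beyond $v$. The prolongation from $v$ to the next boundary point is a *window* of $q$. It cuts $Q$ in two, and the part not containing $q$, with the window removed, is a *pocket*. The pockets are the connected components of $Q\setminus S(q)$, and the boundary of a pocket relative to $Q$ is its window; see [5].

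To handle ties, write $p'\succ p$ if $f(p')>f(p)$, or if $f(p')=f(p)$ and $p'$ is lexicographically larger than $p$. By (F2), the maximizers of $f$ form a nonempty compact set. So $Q$ has a $\succ$-largest point, denoted by $o$.

*Definition 2.1:* The *prominence* of $p\in Q\setminus\{o\}$ is
$$\operatorname{pr}(p)=\inf_\gamma\ \sup_t\ \big(f(p)-f(\gamma(t))\big),$$
where $\gamma$ ranges over the continuous paths in $Q$ from $p$ to points $p'\succ p$. A *trap* is a point of positive prominence. For $0<\epsilon\le1$, an *$\epsilon$-trap* is a trap with $\operatorname{pr}(p)\ge\epsilon|Q|$. The largest number of $\epsilon$-traps in a simple polygon with at most $n$ vertices is $N(n,\epsilon)$.

An observer that starts at $p$, and whose tolerance for loss is less than $\operatorname{pr}(p)$, can never see more than $f(p)$.

Every trap is a local maximum. Indeed, suppose that $p_j\to p$ and $f(p_j)>f(p)$. Then $[p,p_j]\subset Q$ for large $j$, and (F1) gives $f\ge f(p)-|S(p_j)\setminus S(p)|$ on this segment. By (F2), $\operatorname{pr}(p)=0$. Conversely, every strict local maximum $p\ne o$ is a trap, because on a small circle around $p$ the function $f$ attains a maximum smaller than $f(p)$.

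For $\delta>0$, call a finite set $X\subset Q$ *$\delta$-separated* if every path in $Q$ between distinct $x,y\in X$ satisfies
$$\inf f\le\min\{f(x),f(y)\}-\delta .$$
Any finite set of $\epsilon$-traps is $\epsilon|Q|$-separated.

*Lemma 2.2:* Let $X$ be $\delta$-separated and let $0\le s<\delta$. Suppose that each $x\in X$ is joined to a point $x'$ by a path on which $f\ge f(x)-s$. Then the points $x'$ are distinct and form a $(\delta-s)$-separated set.

*Proof:* Extend a path from $x'$ to $y'$, possibly constant, to a path from $x$ to $y$. On the added parts $f\ge\min\{f(x),f(y)\}-s$. On the original part we must therefore have
$$\inf f\le\min\{f(x),f(y)\}-\delta\le\min\{f(x'),f(y')\}-(\delta-s).$$
In particular, the original path is not constant. ■

The next lemma combines the vertex formula of [1, Theorem 2.2] with a counting argument in the spirit of [5], [6]. We prove it in order to cover degenerate polygons.

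*Lemma 2.3:* Let $\Delta\subset Q$ be a triangle. There are at most $5n$ open convex cones $K_i$, each with apex at a vertex $v_i$ of $Q$, and functions $T_i=\ell_i/\mu_i$, such that
$$f=|Q|-\sum_i \mathbf 1_{K_i}T_i \tag{1}$$
at all generic points of $\mathring\Delta$. Here $\ell_i$ and $\mu_i$ are affine and vanish at $v_i$. On $K_i$ we have $\mu_i>0$ and $0\le T_i\le|Q|$, and every ray of $K_i$ meets $\mathring\Delta$.

*Proof:* For a vertex $v$, let $K(v)$ be the union of the open rays from $v$ through $S(v)\cap\mathring\Delta$. By (F1), its directions form an interval, so it has at most two boundary rays. Also $K(v)\cap\mathring\Delta=S(v)\cap\mathring\Delta$, by convexity of $\Delta$.

Given a ray of $K(v)$, pick $p\in\mathring\Delta$ on it, and let $\sigma$ be the longest segment in $Q$ that starts at $p$ and contains $v$. Call the ray *special* if $\sigma$ contains another vertex. This does not depend on the choice of $p$.

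Group the special rays by the directed line of $\sigma$. If $\sigma$ contains the vertices $w_1,\dots,w_j$ in this order, with $j\ge2$, then its group has $j$ rays. There are points outside $Q$ arbitrarily close to $w_1$. So, for $i\ge2$, there are points arbitrarily close to $p$ that are hidden from $w_i$, and the ray from $w_i$ through $p$ is a boundary ray of $K(w_i)$. There are at most $2n$ boundary rays in all, and $j\le2(j-1)$. Hence at most $4n$ rays are special.

For a nonspecial ray, $[p,v]$ meets $\partial Q$ only at $v$. Beyond $v$, the line either points strictly outside the interior angle at $v$, or runs through $\mathring Q$ and meets an edge $e$ transversally at an interior point of $e$. Each alternative persists under small changes of direction. In the second, so do the edge $e$ and the side on which the pocket lies. The nonspecial rays thus form at most $5n$ open cones, on each of which these data are constant. Let the $K_i$ be the cones of the second kind.

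Fix one of them and write the line of $e$ as $\langle\nu,z-v\rangle=1$. The window of $p$ at $v$ ends at
$$u(p)=v+\frac{v-p}{\mu(p)},\qquad \mu(p)=\langle\nu,v-p\rangle>0 .$$
All other vertices of the pocket are fixed. Its area $T$ is therefore affine in $u(p)$ and has the stated form. A generic point lies on no special ray, so (1) follows from (F3). ■

## III. COUNTING MAXIMA OF PIECEWISE RATIONAL FUNCTIONS

Along a line, (1) is a sum of $k=O(n)$ linear-fractional functions, each switched on over an interval. A degree count between consecutive switches gives $O(k^2)$ local extrema. A nearly linear bound results from arranging the classical Rolle argument along a binary tree.

*Theorem 3.1:* Let $I$ be a bounded open interval, and let $I_1,\dots,I_k$ be open subintervals, with $k\ge2$. Let $T_i$ be a ratio of two affine functions whose denominator does not vanish on $I_i$. Then $O(k\log k)$ points cut $I$ into open intervals on each of which $\sum_i\mathbf 1_{I_i}T_i$ is monotone.

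*Proof:* Change the variable by $t\mapsto1/(t-t_0)$, where $t_0\notin\overline I$ is not a pole of any $T_i$. We may then assume that
$$T_i(t)=\alpha_i+\frac{\beta_i}{t-a_i},\qquad a_i\notin I_i,$$
where $\beta_i=0$ is allowed. For $E\subset\{1,\dots,k\}$, define
$$\mathcal L_EF=\Big(\frac{d}{dt}\Big)^{\#E+1}\Big(F\prod_{i\in E}(t-a_i)\Big).$$
This operator annihilates $T_i$ for every $i\in E$. For $i\notin E$ and $j=\#E+1$, the Leibniz rule gives
$$\mathcal L_{E\cup\{i\}}F=(t-a_i)^{-j}\,\frac{d}{dt}\Big((t-a_i)^{j+1}\mathcal L_EF\Big). \tag{2}$$

For a rational function $F$ without poles in an open interval $J$, let $Z(F,J)$ be its number of distinct zeros in $J$, with the convention $Z(0,J)=0$. We claim that
$$Z(\mathcal L_EF,J)\le Z(\mathcal L_{E\cup\{i\}}F,J)+3. \tag{3}$$
If the left side of (2) vanishes identically, then $\mathcal L_EF$ is a multiple of $(t-a_i)^{-j-1}$, and the left side of (3) is zero. Otherwise, apply Rolle's theorem on each of the at most two components of $J\setminus\{a_i\}$, and allow one more zero at $a_i$.

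The endpoints of the $I_i$ cut $I$ into at most $2k+1$ open intervals. Make these, in order, the leaves of a balanced binary tree. Identify each node with the open interval $J$ spanned by its leaves, and set
$$E(J)=\{i\mid I_i\text{ has an endpoint in }J\},\qquad F_J=\sum_{I_i\supset J}T_i,\qquad g_J=\mathcal L_{E(J)}F_J .$$
If $J'$ is a child of $J$, then $E(J')\subset E(J)$, and $F_{J'}-F_J$ is a sum of terms $T_i$ with $i\in E(J)$. Thus $\mathcal L_{E(J)}F_{J'}=g_J$. Applying (3) repeatedly on the two children $J'$ and $J''$ yields
$$Z(g_{J'},J')+Z(g_{J''},J'')\le Z(g_J,J)+6\,\#E(J).$$
At each depth the numbers $\#E(J)$ sum to at most $2k$. At the root, (3) gives $Z(g_I,I)\le3k$, because $\mathcal L_{\{1,\dots,k\}}F_I=0$. Therefore
$$\sum_{J\text{ a leaf}}Z(g_J,J)\le 3k+12k\lceil\log_2(2k+1)\rceil .$$
On a leaf, $E(J)$ is empty and $g_J$ is the derivative of the given sum. Cut $I$ at the zeros just counted and at the endpoints of the leaves. ■

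In two variables we use a standard consequence of Bézout's theorem.

*Lemma 3.2:* Let $F$ be a ratio of polynomials of degree at most $d$, with $d\ge1$, whose denominator does not vanish on an open triangle $\tau$. Suppose that $X\subset\tau$ is $\delta$-separated for some $\delta>0$, with $F$ and $\tau$ in place of $f$ and $Q$. Then $\#X=O(d^2)$.

*Proof:* Take a closed triangle $\tau'\subset\tau$ containing $X$. By Sard's theorem, we can add a small linear function to $F$ so that all critical points in $\tau$ are nondegenerate, $F$ is nonconstant on each side of $\tau'$, and $X$ remains $\delta/2$-separated.

For $x\in X$, consider the component containing $x$ of $\{z\in\tau'\mid F(z)\ge F(x)\}$. It is compact and semialgebraic, hence path connected, and it contains a local maximum of $F|_{\tau'}$. By separation, these components are disjoint. There are $O(d)$ local maxima on $\partial\tau'$. The interior ones are nondegenerate solutions of two polynomial equations of degree $O(d)$, so there are $O(d^2)$ of them. ■

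## IV. UPPER BOUNDS ON THE NUMBER OF TRAPS

### A. Moving traps to a common window

A generic point $q\notin S(o)$ may have many windows, but exactly one of them bounds the pocket containing $o$. Denote that window by $W(q)$. An observer walking to $o$ along a shortest path can lose sight of $q$ only at $W(q)$. The next lemma makes this quantitative.

*Lemma 4.1:* Let $p$ be a trap, and let $\Lambda_p$ be the set of generic points of $S(p)\setminus S(o)$. There are a measurable function $s_p:\Lambda_p\to[0,\infty)$ and points $x_p(q)\in W(q)$, for $q\in\Lambda_p$, with the following properties:

(i) $p$ is joined to $x_p(q)$ by a path on which $f\ge f(p)-s_p(q)$;

(ii) $|\{q\in\Lambda_p\mid s_p(q)\le s\}|\ge s$ for all $0\le s\le\operatorname{pr}(p)$.

*Proof:* Let $\gamma:[0,1]\to Q$ be a shortest path from $p$ to $o$, and let $q$ be generic. The path cannot leave $S(q)$ and then return. By (F3), such an excursion would start and end on the same window, which would provide a shortcut.

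A generic point of $S(p)\cap S(o)$ is thus seen throughout the motion. A point $q\in\Lambda_p$ is seen exactly during an interval $[0,t(q)]$. After time $t(q)$ the path stays in a single pocket of $q$, which contains $o$. Hence $x_p(q):=\gamma(t(q))$ lies on $W(q)$. Put
$$\varphi(t)=|\{q\in\Lambda_p\mid t(q)<t\}|,\qquad s_p(q)=\varphi(t(q)).$$
The function $\varphi$ is nondecreasing and left continuous, and $f(\gamma(t))\ge f(p)-\varphi(t)$. This proves (i). Since $o\succ p$, it also shows that $|\Lambda_p|\ge\operatorname{pr}(p)$.

For (ii), let $t^*$ be the largest $t\in[0,1]$ with $\varphi(t)\le s$. Every $q$ with $t(q)\le t^*$ has $s_p(q)\le s$. If $t^*<1$, these points have total area $\lim_{t\downarrow t^*}\varphi(t)\ge s$. If $t^*=1$, they have total area $|\Lambda_p|\ge s$. ■

*Theorem 4.2 (Square-sum inequality):* In every simple polygon $Q$,
$$\sum_{p\text{ a trap}}\operatorname{pr}(p)^2\le 2\,|Q|\,\big(|Q|-\max f\big).$$
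In particular, $N(n,\epsilon)\le2/\epsilon^2$.

*Proof:* It suffices to consider a finite family of traps. Fix a generic $q\notin S(o)$. To each trap $p$ of the family with $q\in\Lambda_p$ and $s_p(q)<\operatorname{pr}(p)$, assign the interval of levels
$$I_p=\big(f(p)-\operatorname{pr}(p),\ f(p)-s_p(q)\big]\subset(0,\infty).$$
We claim that the lengths of these intervals sum to at most $|Q|$.

List the corresponding points $x_p(q)$ in order along $W(q)$, without repetition, as $y_1,\dots,y_k$. Set $b_1=0$, and $b_j=|S(y_{j-1})\cap S(y_j)|$ for $j\ge2$. By (F1), $f\ge b_j$ on $[y_{j-1},y_j]$.

Fix a level $h>0$. If $h\in I_p$ and $x_p(q)=y_i$, let $j(p)$ be the largest $j\le i$ with $b_j<h$. By Lemma 4.1(i) and the choice of $j(p)$, there is a path from $p$ through $y_i$ to $y_{j(p)}$ on which $f\ge h$. In particular, $b_{j(p)}<h\le f(y_{j(p)})$.

The map $p\mapsto j(p)$ is injective. Otherwise two traps $p'\succ p$ would be joined by a path on which $f\ge h>f(p)-\operatorname{pr}(p)$, contrary to Definition 2.1. Consequently
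$$\sum_p\mathbf 1_{I_p}(h)\le\sum_j\mathbf 1_{(b_j,f(y_j)]}(h).$$
Integrating in $h$ gives
$$\sum_p\operatorname{length}(I_p)\le|S(y_1)|+\sum_{j\ge2}|S(y_j)\setminus S(y_{j-1})| .$$
By (F1), each point of $Q$ sees a consecutive block of the $y_j$. The sets on the right are therefore disjoint, which proves the claim.

Now integrate the claim over $q\in Q\setminus S(o)$:
$$\sum_p\int_{\Lambda_p}\big(\operatorname{pr}(p)-s_p(q)\big)_+\,dq\le|Q|\,\big(|Q|-f(o)\big).$$
By Fubini's theorem and Lemma 4.1(ii), the term belonging to $p$ equals
$$\int_0^{\operatorname{pr}(p)}|\{s_p\le s\}|\,ds\ \ge\ \tfrac12\operatorname{pr}(p)^2 .\qquad ■$$

The same windows give a second bound when combined with Theorem 3.1.

*Theorem 4.3:* $N(n,\epsilon)=O(n\log n/\epsilon)$.

*Proof:* Normalize $|Q|=1$ and consider $N$ $\epsilon$-traps. For each of them, the set $\{q\in\Lambda_p\mid s_p(q)\le\epsilon/2\}$ has area at least $\epsilon/2$. So some $q$ belongs to at least $\epsilon N/2$ of these sets. By Lemma 2.2, the window $W(q)$ contains an $\epsilon/2$-separated set of at least $\epsilon N/2$ points.

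Discard the endpoints of $W(q)$, and list the remaining points in order as $y_1,\dots,y_k\in\mathring Q$. Strictly between $y_j$ and $y_{j+1}$ there is a point where $f<\min\{f(y_j),f(y_{j+1})\}$. By continuity, these finitely many inequalities survive a small translation. We may therefore assume that the line containing the points passes through no vertex.

Choose a thin triangle $\Delta\subset Q$ whose interior contains $[y_1,y_k]$. Formula (1) holds at all but finitely many points of the line in $\mathring\Delta$. By Theorem 3.1 and continuity, $O(n\log n)$ points cut this part of the line into intervals on which $f$ is monotone. Each interval $(y_j,y_{j+1})$ must contain a cut point. Hence $\epsilon N/2\le k+2=O(n\log n)$. ■

### B. Traps of small prominence

The pieces of (1) may have degree of order $n$. After a mild refinement, they can be approximated by functions of logarithmic degree. The estimate is uniform, however thin the triangle is and however close it lies to the anchors.

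*Lemma 4.4:* Let $|Q|=1$, let $\Delta\subset Q$ be a triangle with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$, and let $L\ge1$ be an integer. There are $O(nL)$ lines such that, on each open cell into which they cut $\mathring\Delta$,
$$\Big|f-\frac{P}{(\lambda_1\lambda_2\lambda_3)^L}\Big|\le10\,n\,(3/4)^L$$
for a polynomial $P$ of degree at most $4L$ that depends on the cell.

*Proof:* Consider one term $\mathbf 1_KT$ of (1), with $T=\ell/\mu$ and apex $v$. We draw $O(L)$ lines and approximate this term within $2(3/4)^L$ on each cell. Summing over the terms, and extending from generic points by continuity, then proves the lemma.

Draw the lines bounding $K$. Nothing more is needed if $T$ is constant, so assume that it is not. Since $v\notin\mathring\Delta$, some barycentric coordinate $\lambda$ has $\lambda(v)\le0$. The function $Y=\lambda-\lambda(v)$ vanishes at $v$ and is positive on $\mathring\Delta$, hence on $K$. Set $s=\mu/Y$, which is positive on $K$.

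If $s$ is nonconstant, then $\mu$ and $Y$ span the affine functions vanishing at $v$. So $T=\alpha+\beta/s$ with $\beta\ne0$. Since $T$ is bounded, $s_0=\inf_Ks$ is positive. Draw the lines $\mu=2^js_0Y$ for $j=1,\dots,L$. If $s$ exceeds $2^Ls_0$ somewhere on $K$, then $0\le T\le1$ forces $|\beta|/(2s_0)\le1$. Wherever $s>2^Ls_0$, the constant $\alpha$ therefore approximates $T$ within $2^{1-L}$.

On every remaining part of $K$, and on all of $K$ if $s$ is constant, $s$ varies by a factor of at most two. Draw the line $\lambda=-\lambda(v)$. Within $\mathring\Delta$, we have $1\le Y/\lambda\le2$ on one side of it and $1\le Y/|\lambda(v)|\le2$ on the other. Thus on each remaining cell there is a positive multiple $\omega$ of either $1$ or $\lambda$ with $1/4\le\mu/\omega\le1$. The function
$$\frac{\ell}{\omega}\sum_{j=0}^{L-1}\Big(1-\frac\mu\omega\Big)^j=T\cdot\Big(1-\Big(1-\frac\mu\omega\Big)^L\Big)$$
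has the required form and differs from $T$ by at most $(3/4)^L$. ■

*Theorem 4.5:* $N(n,\epsilon)=O(n^3\log^4(n/\epsilon))$. Moreover, every simple polygon with $n$ vertices has $O(n^5)$ traps in total.

*Proof:* Normalize $|Q|=1$ and choose $L=O(\log(n/\epsilon))$ with $10n(3/4)^L\le\epsilon/8$. Triangulate $Q$, apply Lemma 4.4 to each triangle, and triangulate the resulting cells. This produces $O(n^3L^2)$ open triangles whose union is dense in $Q$.

Discard the at most $n$ $\epsilon$-traps located at vertices. By continuity and Lemma 2.2, the others can be moved into the open triangles so that they remain distinct and $\epsilon/2$-separated. Within one triangle they are $\epsilon/4$-separated for the approximating rational function. Lemma 3.2 allows $O(L^2)$ of them per triangle, which proves the first statement.

For the second, draw only the lines bounding the cones in (1). This gives $O(n^3)$ triangles, on each of which $f$ itself is rational of degree $O(n)$. The same argument gives $O(n^5)$ uniformly in $\epsilon$. ■

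## V. POLYGONS WITH MANY TRAPS

The polygons of this section consist of a hall with a serrated wall and $r$ narrow rooms. An observer in a room sees the wall through a door, and each doorpost contributes a term to the visible area. Each term is the sum of a linear trend and an oscillation. A single anchor inside the room, collinear with the doorposts, cancels both trends at once. What remains is an $m\times m$ grid of local maxima. All rooms share the same wall, so each additional grid costs only seven vertices.

### A. The construction

Fix integers $m,r\ge1$. Let $\eta>0$ be sufficiently small in terms of $m$ and $r$, and set
$$w=\frac1{4m},\qquad D=\frac4{\eta^2},\qquad c_j=\eta\,(12j,-5j)\quad(j=0,\dots,r).$$

(i) The *wall* is the polygonal chain with vertices $t_k=h_k\,(kw,1)$ for $-8m\le k\le8m$, where $h_k=1$ for even $k$ and $h_k=2$ for odd $k$. Its endpoints are $(\pm2,1)$.

(ii) *Door* $j$ is the segment $c_j+[-\eta,\eta]\times\{0\}$. The *floor* is the chain that starts at $(-2,1)$, traverses doors $0,\dots,r$ from left to right, and ends at $(2,1)$. The *hall* $H_\eta$ is the polygon bounded by the floor and the wall.

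(iii) For $j<r$, *room* $j$ is the L-shaped region $c_j+\eta B$, where
$$B=\big([-3D,1]\times[-3,0]\big)\ \cup\ \big([-3D,-D]\times[0,1]\big).$$

(iv) *Room* $r$ is the rectangle $c_r+[\eta-1,\eta]\times[-69r,0]$. Its only purpose is to make the global maximum large.

Let $Q_{m,r}$ be the union of the hall and the rooms.

*Lemma 5.1:* For small $\eta$, $Q_{m,r}$ is a simple polygon with $16m+7r+6$ vertices and area at most $138r$.

*Proof:* The vertices of the wall are in angular order about the origin, and the wall lies at height at least $1$. The floor is a graph over $[-2,2]$ whose slopes have absolute value less than $1$. It lies below height $1$ except at its endpoints. So the hall is a simple polygon. It is properly contained in $[-4,4]\times[-1,2]$ and has area less than $24$.

The rooms lie in disjoint horizontal strips. The raised parts of the L-shaped rooms lie to the left of abscissa $-4$. The rest of room $j$ lies in the quadrant below and to the left of $c_j+(\eta,0)$. This quadrant meets the hall exactly in door $j$, since the floor to the left of that door is strictly higher. Each room is thus attached to the hall along its door only, and the union is a simple polygon.

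The wall has $16m+1$ vertices. Counting doorposts, each L-shaped room adds seven and the last room adds five. An L-shaped room has area $\eta^2(11D+3)=44+3\eta^2\le45$. The total area is therefore at most $24+45r+69r\le138r$. ■

### B. Properties of the visible area

*Theorem 5.2:* For all $m,r\ge1$ and all sufficiently small $\eta$, the polygon $Q=Q_{m,r}$ contains $rm^2$ points $p$ with the following properties:

(i) $p$ is a trap and $\operatorname{pr}(p)\ge|Q|/(3312\,rm)$;

(ii) $f(p)<(\max f)/r$;

(iii) $f$ is analytic near $p$ and has a negative definite Hessian at $p$.

*Proof:* Fix $j<r$. For $(a,b)\in[1/2,1]^2$, place the observer at
$$p=c_j+\eta\,(x,-z),\qquad x=\frac{a-b}{a+b},\qquad z=\frac2{a+b}.$$
Then $|x|\le1/3$ and $1\le z\le2$, so $p$ is interior to room $j$. The map $(a,b)\mapsto p$ is an analytic change of coordinates, with inverse $a=(1+x)/z$, $b=(1-x)/z$. The rays from $p$ through the doorposts have directions $(-a,1)$ and $(b,1)$.

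We first compute the area seen in the room. In the coordinates of $B$, the only hidden part is the triangle with vertices
$$(-D,0),\qquad(-D,1),\qquad\big(-D-(D+x)/z,\ 1\big).$$
It fits in the raised part of $B$ because $(D+x)/z<2D$. Since $\eta^2D/(2z)=a+b$, the area seen in the room is
$$44-(a+b)+\eta^2\Big(3-\frac{x}{2z}\Big). \tag{4}$$

We next compute the area seen through the door. Beyond the door, the rays from $p$ fill the region
$$\Gamma=c_j+\{(X,Y)\mid Y\ge0,\ -\eta-aY\le X\le\eta+bY\}.$$
These rays are steeper than every edge of the floor, so they do not meet the floor again or reach another room. The origin lies strictly on the inner side of the line of every wall edge. For small $\eta$, so does every point of the door. A ray can therefore cross the interior of a wall edge only outward. Up to a null set, the region seen through the door is $\Gamma\cap H_\eta$.

As $\eta\to0$, the hall tends to the polygon $H_0$ formed by the triangles $0\,t_kt_{k+1}$. Let $G(a)$ be the area of $H_0\cap\{0\le X\le aY\}$, and put $g(a)=G(a)-a$. By the symmetry of $H_0$, the area $|\Gamma\cap H_\eta|$ tends to $G(a)+G(b)$. Together with (4), this gives
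$$f(p)\longrightarrow44+g(a)+g(b)\qquad(\eta\to0), \tag{5}$$
uniformly on $[1/2,1]^2$.

Each triangle $0\,t_kt_{k+1}$ has area $h_kh_{k+1}w/2=w$, so $g(kw)=0$ for $0\le k\le 8m$. Let $k$ be odd and $\theta\in[0,1]$. The ray of direction $((k+\theta)w,1)$ meets the wall at height $2/(1+\theta)$. Hence
$$g\big((k+\theta)w\big)=w\Big(\frac{2\theta}{1+\theta}-\theta\Big).$$
This function of $\theta$ has negative second derivative. Its maximum, attained at $\theta=\sqrt2-1$, is
$$g^*=(3-2\sqrt2)\,w>\frac w6=\frac1{24m}.$$

Consider the $m^2$ disjoint squares $[kw,(k+1)w]\times[k'w,(k'+1)w]$, where $k$ and $k'$ are odd and lie between $2m$ and $4m$. On each square, the limit in (5) has a unique maximizer, of value $44+2g^*$, and is at most $44+g^*$ on the boundary. Let $p$ be the $\succ$-largest point in the image of the square. For small $\eta$, the value $f(p)$ exceeds all values on the boundary of that image by at least $1/(24m)$. Doing this for every square and every $j<r$ gives $rm^2$ points.

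Each of these points has $f(p)<45+24=69$. On the other hand $\max f\ge69r$, because room $r$ is convex. This proves (ii) and shows that $p\neq o$.

A path from $p$ to a point $p'\succ p$ must leave the image of the square. So $\operatorname{pr}(p)\ge1/(24m)$, and (i) follows from $|Q|\le138r$.

Finally, as $\eta\to0$, the coordinates $(a,b)$ of $p$ tend to the maximizer of the limit function on the square. Near that maximizer, and for small $\eta$, the sides of $\Gamma$ end in the interiors of two fixed wall edges. By (4) and the formula for the area of a polygon, $f$ is there a rational function of $(a,b,\eta)$ that is regular at $\eta=0$. Its Hessian in $(a,b)$ therefore converges to that of $g(a)+g(b)$, which is negative definite. At a critical point, definiteness is preserved by a change of coordinates. This proves (iii). ■

*Remark 5.3:* A nondegenerate local maximum is an asymptotically stable equilibrium of the gradient flow and of its normalized version in [1]. With $m=r=\lfloor n/29\rfloor$, that algorithm therefore has $\Omega(n^3)$ stable equilibria, each seeing an $O(1/n)$ fraction of the optimal area. No controller can improve on any of them without first giving up an $\Omega(n^{-2})$ fraction of $|Q|$. With $r=1$ and $m\to\infty$, the sum $\sum_p(\operatorname{pr}(p)/|Q|)^\kappa$ is unbounded for every $\kappa<2$. The exponent in Theorem 4.2 is thus the smallest possible.

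We can now combine the bounds.

*Theorem 5.4:* There are absolute constants $c,C>0$ such that, for $n\ge29$ and $0<\epsilon\le1/3312$,
$$c\,\min\Big\{\frac1{\epsilon^2},\ \frac n\epsilon,\ n^3\Big\}\ \le\ N(n,\epsilon)\ \le\ \min\Big\{\frac2{\epsilon^2},\ \frac{Cn\log n}{\epsilon},\ Cn^3\log^4\frac n\epsilon\Big\}.$$

*Proof:* The upper bounds are Theorems 4.2, 4.3 and 4.5. For the lower bound, set $k=\lfloor n/29\rfloor$ and $M=\lfloor1/(3312\epsilon)\rfloor$. If $r\le m\le k$ and $rm\le M$, then $Q_{m,r}$ has at most $n$ vertices and at least $rm^2$ $\epsilon$-traps. There are three cases.

- If $M\le k$, take $(m,r)=(M,1)$, which gives $M^2$ such traps.
- If $k<M\le k^2$, take $(m,r)=(k,\lfloor M/k\rfloor)$, which gives at least $kM/2$.
- If $M>k^2$, take $(m,r)=(k,k)$, which gives $k^3$. ■

## VI. CONCLUSIONS

A tolerance for loss reduces the number of traps of the visible area to a quantity independent of the complexity of the polygon. Without it, an observer may face cubically many stable equilibria, all far from optimal. In the range of Theorem 5.4, the worst-case number of $\epsilon$-traps is determined up to a constant for $\epsilon\ge1/n$, and up to a power of $\log n$ whenever $1/\epsilon$ is polynomial in $n$.

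Two gaps remain. We do not know whether the logarithmic factors are necessary. For the total number of traps, with no threshold on prominence, we have proved only the bounds $\Omega(n^3)$ and $O(n^5)$. Theorem 4.5 shows that any excess over $n^3$ by a fixed power of $n$ would have to come from traps of prominence at most $\exp(-n^{\Omega(1)})|Q|$. Polygons with holes, where (F1) fails, are a natural next case.
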